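\documentclass[10pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage[ruled,noline,noend]{algorithm2e}
\usepackage[colorlinks=true]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\cF}{\mathcal{F}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\DS}{\mathrm{DS}}
\newcommand{\OD}{\mathrm{OD}}
\newcommand{\COD}{\mathrm{COD}}
\newcommand{\rk}{\mathrm{rank}}
\newcommand{\Rad}{R^{\mathrm{ad}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Visit}{\mathsf{Visit}}

\title{Adversarial Resilience beyond Binary Labels:\\ The Rate $\sqrt{T}\,(\log^* T)^{\Theta(d)}$ for Known Marginals}
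\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Goel, Hanneke, Moran and Shetty showed that a learner who knows the clean marginal and may abstain can withstand any number of clean-label injections, with error $O(\log T)$ for every binary VC class. They asked what happens beyond binary labels. We show that the guarantee fails for multiclass prediction, already at DS dimension one, and we determine what replaces it.

The relevant parameter is the size $d$ of the largest set that stays unpredictable in every adaptively chosen order. The worst-case error among classes with parameter $d$ is $\sqrt T(\log^* T)^{\Theta(d)}$. In particular, the iterated logarithm is necessary, and infinitely many distinct minimax rates lie just above $\sqrt T$. The upper bound allows the adversary to choose both the injections and the target adaptively, and against that adversary every class with $d=\infty$ has linear error. The lower bound needs only an oblivious adversary. For a fixed target and adaptive injections, a centered version of $d$ characterizes learnability, and every class has error either $O(\sqrt T\log^2T)$ or at least $T/4$.
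\end{abstract}

\section{Introduction}

Suppose a learner must label $T$ examples one at a time, and the labels come from an unknown member $f^\star$ of a class $\cF$. In the injection model of Goel, Hanneke, Moran and Shetty \cite{GHMS}, some examples are drawn independently from a distribution $\cD$ and the rest are chosen by an adversary. All labels are correct, and the learner is never told which examples were injected. It pays for every wrong prediction. It may also abstain, and it pays for that only on clean examples. For binary labels, the main result of \cite{GHMS} is that knowing $\cD$ neutralizes the adversary: every VC class can be learned with error $O(\log T)$, as if nothing had been injected. The authors remark that this remains true when the target is chosen adaptively, and they ask for a characterization beyond binary labels.

Their learner rests on one fact about binary classes. If both labels of $x$ leave a version space that shatters $S$, then $S\cup\{x\}$ is shattered, and it no longer matters that $x$ came first. With many labels it does matter. One label can disclose others, so a set can be hard in one order and trivial in another. Clean examples arrive in random order, whereas the adversary chooses the order of its injections. This leads to the following question:
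\begin{center}
\emph{How much protection does a known marginal give when the order of the examples matters?}
\end{center}
We find that the error is either linear or at most about $\sqrt T$, and that the boundary lies strictly above $\sqrt T$.

\subsection{Main Contributions}
Our results use the \emph{any-order dimension} $\OD(\cF)$ and its centered version $\COD(\cF)$ (Definition~\ref{def:od}). Both equal the VC dimension for binary classes. The learner knows $\cD$ throughout.
\begin{itemize}
\item \textbf{A lower bound.} For every $s\ge0$ we construct a class with $\OD\le 4s+1$ on which an oblivious adversary forces error $\Omega_s(\sqrt T(\log^*T)^{s/2})$ (Theorem~\ref{thm:lower}). The class has DS dimension one, and without injections it is learned with $1+\ln T$ expected mistakes.

\item \textbf{An upper bound of the same form.} Every class with $\OD=d$ can be learned with error $O_d(\sqrt T(\log^*T)^{2d+3})$, even if the injections and the target are adaptive and abstentions reveal no label (Theorem~\ref{thm:upper}). So the optimal power of $\log^*T$ lies between $\frac12\lfloor (d-1)/4\rfloor$ and $2d+3$. If $\OD=\infty$, an adaptive target forces error $T/2$.

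\item \textbf{Fixed targets.} With a fixed target and adaptive injections, the error is $O(\sqrt T\log^2T)$ if $\COD$ is finite and at least $T/4$ otherwise (Theorem~\ref{thm:fixed}). PAC learnability, learnability with a fixed target and learnability with an adaptive target coincide for binary classes. For multiclass prediction all three differ (Proposition~\ref{prop:examples}).
\end{itemize}

The iterated logarithm has the same source in both bounds. After injecting into a region of size $n$, the adversary can go on to a subregion that its injections happened to miss. Such subregions exist at size about $\log n$ and no larger, so this step can be repeated about $\log^*n$ times.

\subsection{Related Work}

\paragraph{Adversarial injections.}
The closest work is \cite{GHMS}. Blanchard, Edelman, Goel, Narayanan and Yu \cite{BEGNY} improved its known-marginal bound from $O(d^2\log T)$ to $O(d\log T)$ for VC dimension $d$. For an \emph{unknown} marginal, Edelman and Goel \cite{EG} and Yu and Blanchard \cite{YB} proved $\Omega(\sqrt T)$ lower bounds, and \cite{BEGNY} obtained the tight rate $\sqrt{dT}$ against oblivious adversaries. Montasser \cite{Mon} treats the agnostic case. All of these results concern binary labels. Their polynomial lower bounds work by hiding $\cD$, which is not possible in our setting.

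\paragraph{Multiclass learning.}
The DS dimension of Daniely and Shalev-Shwartz \cite{DS} characterizes PAC learnability, by a theorem of Brukhim et al.\ \cite{BCDMY}, whose compression scheme we use. Labels that disclose the hypothesis go back to \cite{DSBS}. Hanneke, Raman, Shaeiri and Subedi \cite{HRSS} characterize transductive online learning through shattering in one fixed order, and use labels that disclose a path in a tree; see also \cite{HS}. Our shattered sets are those on which a self-directed learner \cite{GS,DH} can be made to err at every point. Our basic learner is Littlestone's algorithm \cite{Lit} with an abstention region, in the spirit of \cite{ZC}.

\paragraph{Davenport--Schinzel theory.}
Families of permutations in which no large set appears in all orders were studied by Raz \cite{Raz} and by Cibulka and Kyn\v{c}l \cite{CK}. From that work we take the idea of obtaining all orders from a \emph{formation}, that is, a set of symbols that recurs in several successive intervals \cite{Kla,Niv}. The recursion in Lemma~\ref{lem:sparse} follows the standard pattern of \cite{HaSh,Niv}. In those problems the order is specified in advance, and the answers involve the inverse Ackermann function. Here the order is revealed adaptively, and $\log^*$ cannot be improved.

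\section{Preliminaries}

The domain $\cX$ and the label set $\cY$ are countable, which spares us questions of measurability. For $V\subseteq\cY^{\cX}$ we write $V^{x\to y}=\{f\in V:f(x)=y\}$. Logarithms are to base two. We let $\log^*x$ be the number of times $\log$ must be applied to bring $x$ down to at most $1$, with the convention that $\log^*x\ge1$. Subscripts on $O$, $\Omega$ and $C$ show what a constant depends on.

\begin{definition}[DS dimension \cite{DS,BCDMY}]
A finite nonempty $H\subseteq\cY^S$ is a \emph{pseudo-cube} if for all $h\in H$ and $x\in S$, some member of $H$ differs from $h$ exactly at $x$. We let $\DS(\cF)$ be the supremum of the sizes of finite sets $S$ such that $\cF|_S$ contains a pseudo-cube.
\end{definition}

\begin{definition}[Any-order shattering]\label{def:od}
A class $V$ \emph{shatters} a finite set $S$ if $V\neq\emptyset$ and, for every $x\in S$, there are two distinct labels $y$ such that $V^{x\to y}$ shatters $S\setminus\{x\}$.

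Given $g:\cX\to\cY$, the class $V$ \emph{shatters $S$ around $g$} if some $f\in V$ agrees with $g$ on $S$ and, for every $x\in S$, there are two distinct labels $y$ such that $V^{x\to y}$ shatters $S\setminus\{x\}$ around $g$.

We let $\OD(\cF)$ be the supremum of the sizes of sets shattered by $\cF$. We let $\COD(\cF)$ be the same supremum for sets shattered around some $g$.
\end{definition}

Both kinds of shattering are preserved when $V$ is enlarged. Also, $V^{x\to y}$ never shatters a set containing $x$.

\begin{lemma}\label{lem:chain}
$\DS(\cF)\le\COD(\cF)\le\OD(\cF)$.
\end{lemma}
\begin{proof}
The second inequality is immediate. For the first, we show by induction on $|S|$ that $V$ shatters $S$ around $g$ whenever $V|_S$ contains a pseudo-cube $H$ with $g|_S\in H$. Given $x\in S$, let $h\in H$ differ from $g|_S$ exactly at $x$. For each $y\in\{g(x),h(x)\}$, the members of $H$ with label $y$ at $x$ form a pseudo-cube on $S\setminus\{x\}$ that contains $g|_{S\setminus\{x\}}$. The induction hypothesis now applies to $V^{x\to y}$.
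\end{proof}

\section{Abstention Framework with Many Labels}

\subsection{Protocol}
We use the protocol of \cite{GHMS} with label set $\cY$. The learner is given $\cF$, $T$ and $\cD$. Round $t$ proceeds as follows.
\begin{enumerate}
\item Knowing the past, the adversary picks a hidden bit $c_t$. If $c_t=1$, it injects a point $x_t$ of its choice. If $c_t=0$, the round is \emph{clean} and $x_t$ is a fresh draw from $\cD$.
\item The learner sees $x_t$ and outputs $\hat y_t\in\cY\cup\{\bot\}$. It then sees the label $y_t$.
\end{enumerate}
With a \emph{fixed target}, the adversary chooses $f^\star\in\cF$ before the game, and $y_t=f^\star(x_t)$. With an \emph{adaptive target} \cite[Remark~1]{GHMS}, it chooses the labels as it goes, and must only keep them consistent with some member of $\cF$. An \emph{oblivious} adversary chooses $f^\star$, all the bits $c_t$ and all injected points before the game, possibly at random.

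\subsection{Objective}
The error is the number of wrong predictions plus the number of clean abstentions:
\[
\mathsf{Error}=\#\{t:\hat y_t\notin\{y_t,\bot\}\}+\#\{t:c_t=0,\ \hat y_t=\bot\}.
\]
For fixed targets we define
\[
R_T(\cF)=\sup_{\cD}\ \inf_{\text{learner}}\ \sup_{\text{adversary}}\ \E[\mathsf{Error}].
\]
We write $\Rad_T(\cF)$ for the same quantity with adaptive targets. Clearly $R_T(\cF)\le\Rad_T(\cF)$.

\section{Warm-up: Labels that Record the Past}

\subsection{Shattered sets force linear error}

\begin{proposition}\label{prop:linear}
If $\OD(\cF)=\infty$, then $\Rad_T(\cF)\ge T/2$. If $\COD(\cF)=\infty$, then $R_T(\cF)\ge T/4$, and an oblivious adversary suffices.
\end{proposition}
\begin{proof}
Let $\cD$ be uniform on a shattered set $S$. In both parts the $T$ points will be i.i.d.\ from $\cD$. They are distinct with probability tending to $1$ as $|S|\to\infty$, and we condition on this event.

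For the first part the adversary injects nothing. It gives each new point one of the two labels from Definition~\ref{def:od}, uniformly at random. The version space then still shatters the unseen points. Every output has expected cost at least $1/2$.

For the second part let $S$ be shattered around $g$. Before the game, the adversary tosses fair coins $c_1,\dots,c_T$, draws the injected points from $\cD$, and labels them in order as above. It takes $f^\star$ to have these labels and to agree with $g$ on the rest of $S$. Clean points are thus labeled by $g$. Given the past and $x_t$, the bit $c_t$ is fair, and if $c_t=1$ then $y_t$ is uniform on two values. So in expectation an abstention costs $1/2$ and a prediction costs at least $1/4$.
\end{proof}

\subsection{Transcript classes}

Most of our examples come from one recipe. Let $E$ be a countable set of \emph{items}, and let $\cX=E\times\mathbb N$. A \emph{program} is a nondeterministic procedure with countably many choices at each step. Some steps \emph{mark} an item, and no execution marks an item twice. A step that marks $e$ also marks one freely chosen point $(e,i)$. A \emph{transcript} is a finite initial part of an execution, with all steps and choices recorded.

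\begin{definition}[Transcript class]
For a transcript $u$, let $f_u(x)$ be the prefix of $u$ that ends with the step marking the point $x$. If there is no such step, let $f_u(x)=*$. The \emph{transcript class} of the program consists of all the functions $f_u$.
\end{definition}

To bound the dimension of such a class we use a \emph{request game} on a finite set $S\subseteq E$. Starting from a transcript $u$, a requester names the items of $S$ one by one, in an adaptive order. After each request, a responder must extend the current transcript so that its last step is a new step marking the named item. We call $S$ \emph{servable from $u$} if the responder can always answer all the requests. Subsets of servable sets are servable.

\begin{lemma}\label{lem:transcript}
A transcript class has DS dimension at most one. With a fixed target and no injections, it can be learned with $1+\ln T$ expected mistakes. If no set of $d+1$ items is servable from the empty transcript, then $\OD\le d$.
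\end{lemma}
\begin{proof}
If a hypothesis gives some point the label $u\neq*$, then its label at any other point $x'$ is either $f_u(x')$ or a transcript longer than $u$. Suppose there were a pseudo-cube on two or more points, and let $u=h(x)$ be the longest transcript occurring in it. Then $h$ would have no neighbor at any $x'\ne x$. Hence $\DS\le1$.

On an i.i.d.\ stream, predict with $f_u$, where $u$ is the longest label seen so far (initially empty). A mistake in round $t$ means that $y_t$ is strictly longer than all earlier labels. By symmetry this has probability at most $1/t$.

Finally, let $\cF_u=\{f_v:v\text{ extends }u\}$. Suppose $\cF_u$ shatters $S$, and let $x\in S$. Since $x$ has two labels, it is not marked in $u$. At least one of the two labels is therefore an extension $v$ of $u$ that ends by marking $x$, and $\cF_u^{x\to v}=\cF_v$ shatters $S\setminus\{x\}$. By induction, the responder can mark the points of $S$ in any adaptive order. So their items are distinct and form a servable set.
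\end{proof}

The next lemma turns a long random execution into an adversary.

\begin{lemma}\label{lem:adversary}
Let $E_0$ be a set of $n$ items, and let $\eps=b/n\le1/2$. Suppose some randomized execution always makes at least $M\ge2\eps T$ marks. Suppose also that each of the first $M$ marked items is uniform on a set of $b$ items of $E_0$, conditionally on the transcript up to the previous mark. Then the transcript class has $R_T\ge\eps T/4-1$, and an oblivious adversary suffices.
\end{lemma}
\begin{proof}
Let $\cD$ be uniform on $E_0\times[T^2]$. The adversary runs the execution up to its $M$th mark, choosing the second coordinate of each marked point uniformly from $[T^2]$. The target is $f_u$ for the resulting transcript $u$. In each round, independently with probability $\eps$, the adversary injects the next marked point if one remains.

A clean point is marked with probability at most $T^{-2}$. We may therefore pretend that all clean labels are $*$, which changes the expected error by at most $1$.

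By Markov's inequality, in each round some marked point remains with probability at least $1/2$. Condition on such a past. Each of the $bT^2$ candidates for the next marked point now appears as an injection with probability $\eps/(bT^2)$, and as a clean point with probability $(1-\eps)\eps/(bT^2)$. The output $*$ is charged in the first case. Every other output, including $\bot$, is charged in the second. So the round costs at least $(1-\eps)\eps\ge\eps/2$. Summing over the rounds gives the bound.
\end{proof}

\subsection{Three examples}

\begin{proposition}\label{prop:examples}
There are classes of DS dimension one with each of the following properties.
\begin{enumerate}
\item[(a)] $\OD=1$ and $R_T=\Omega(\sqrt T)$.
\item[(b)] $\COD=\infty$, and hence $R_T\ge T/4$.
\item[(c)] $\COD=1$ and $\OD=\infty$. Hence $\Rad_T\ge T/2$, while $R_T=o(T)$ by Theorem~\ref{thm:fixed}.
\end{enumerate}
\end{proposition}
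\begin{proof}
(a) Let the program mark any increasing sequence in $E=\mathbb N$. No pair is servable, since the larger item can be requested first. Apply Lemma~\ref{lem:adversary} with $b=1$ and $M=n=\lceil\sqrt{2T}\rceil$ to the execution that marks $1,\dots,n$.

(b) Let the program mark distinct items in any order. Every finite set of points with distinct items is shattered around the constant function $*$. The two labels of $x$ are $*$ and the current transcript followed by a step marking $x$.

(c) Let $\cX$ be the disjoint union of sets $X_n$ of size $n$. A hypothesis chooses $n$, an ordering $z_1,\dots,z_n$ of $X_n$, and bits $\beta_1,\dots,\beta_n$. It labels $z_i$ by $(z_1,\beta_1,\dots,z_i,\beta_i)$ and all points outside $X_n$ by $*$. Each $X_n$ is shattered.

Suppose that a set $S$ with $|S|\ge2$ is shattered around $g$. A label other than $*$ in $X_n$ fixes all labels outside $X_n$, so $S$ lies in a single $X_n$. For some $x'\in S$, the label $g(x')$ determines all labels on $S$. Indeed, take any $x'$ if $g=*$ on $S$, and otherwise take the point with the longest label. No other point of $S$ has two labels compatible with $g(x')$, which is a contradiction.
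\end{proof}

\section{A Rank-based Learner}

Fix $\cD$ and $\eps\in(0,1/2]$. Call a class $V$ \emph{$0$-large} if it is nonempty. Inductively, let
\[
U_k(V)=\{x:V^{x\to y}\text{ is $k$-large for at least two labels }y\},
\]
and call $V$ \emph{$(k+1)$-large} if $\cD(U_k(V))>\eps$. Largeness is preserved when $V$ grows or $k$ decreases. Let $\rk_\eps(V)$ be the supremum of the $k$ for which $V$ is $k$-large, with $\rk_\eps(\emptyset)=-1$. The learner abstains exactly when it cannot ensure that a mistake would lower the rank.

\begin{algorithm}[H]
\DontPrintSemicolon
\caption{Rank-based learning on a class $V$, with parameter $\eps$}\label{alg:rank}
\For{$t=1,\dots,T$}{
Receive $x_t$ and let $k=\rk_\eps(V)$\;
\lIf{$x_t\in U_k(V)$}{output $\bot$}
\lElse{output the label $y$ for which $V^{x_t\to y}$ is $k$-large, or any label if there is none}
After a wrong prediction, set $V\gets V^{x_t\to y_t}$\;
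}
\end{algorithm}

\begin{theorem}\label{thm:upper}
Let $\OD(\cF)\le d$, where $d\ge1$. With a suitable $\eps$, Algorithm~\ref{alg:rank} on $\cF$ achieves
\[
\E[\mathsf{Error}]=O_d\big(\sqrt T\,(\log^*T)^{2d+3}\big)
\]
against adaptive injections and an adaptive target. It uses no labels from rounds on which it abstains.
\end{theorem}

By construction, the abstention region always has mass at most $\eps$, and every mistake lowers the rank. So the work lies in the following bound. Its second case is needed only in Section~\ref{sec:fixed}.

\begin{lemma}[Rank bound]\label{lem:rank}
Let $d\ge1$, and suppose that one of the following holds:
\begin{enumerate}
\item[(i)] $\OD(V)\le d$;
\item[(ii)] $\COD(V)\le d$, and there is a function $g$ with $\cD(f\ne g)\le\eps/2$ for all $f\in V$.
\end{enumerate}
Then $\rk_\eps(V)=O_d\big(\eps^{-1}(\log^*(1/\eps))^{4d+5}\big)$.
\end{lemma}

The plan is to follow a random chain of large version spaces. At each step a set of mass $\eps$ is available for branching. If the chain is much longer than $1/\eps$, then some $d+1$ points are available again and again, and we would like to conclude that they are shattered. The obstacle is that branching on one of them takes us off the chain, where the others may no longer be available. Lemmas~\ref{lem:danger} and~\ref{lem:blocks} show that this rarely happens. Lemma~\ref{lem:sparse} then bounds the length of the chain.

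\subsection{A random chain of version spaces}

In case (ii), ``shatters'' will mean ``shatters around $g$''. To split atoms we work in $\Omega=\cX\times[0,1]$, with the measure $\lambda=(\cD\otimes\mathrm{Lebesgue})/\eps$. Hypotheses ignore the second coordinate. A tuple of points of $\Omega$ is shattered if its first coordinates are distinct and form a shattered set.

For a sequence $A=(A_1,\dots,A_m)$ of subsets of $\Omega$ and an interval $J\subseteq[m]$, put
\[
A(J)=\bigcup_{t\in J}A_t,\qquad \|A\|=\sum_{t=1}^m\lambda(A_t),\qquad \sigma(A)=\lambda(A([m])).
\]
We write $J_0<\dots<J_s$ for nonempty intervals, each of which ends before the next begins.

Let $V_0=V$ be $M$-large. For $t=1,\dots,M$, the class $V_{t-1}$ will be $(M-t+1)$-large, so $U=U_{M-t}(V_{t-1})$ has mass greater than $\eps$. Let $B_t=U\times[0,\eps/\cD(U)]$, so that $\lambda(B_t)=1$. For each $x\in U$ fix two labels whose restrictions $V_{t-1}^{x\to y}$ are $(M-t)$-large, and call these restrictions the \emph{children at $x$}. Draw $x$ from $\lambda$ restricted to $B_t$, and let $V_t$ be a uniformly random child at $x$.

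A tuple $S$ is \emph{alive at time $t$} if $V_t$ shatters it. It is then also alive at all earlier times. A point $x\in B_t$ is \emph{dangerous for $S$ at time $t$} if $S$ is alive at time $t-1$ but some child at $x$ does not shatter $S$. Let $h_t(S)\in[0,1]$ be the measure of the set of such points, and let
\[
Z_a(S)=\sum_{t>a}h_t(S).
\]

\begin{lemma}\label{lem:danger}
For every tuple $S$ and time $a$, conditionally on the first $a$ steps, $\E\,e^{Z_a(S)/4}\le3$.
\end{lemma}
\begin{proof}
Given the first $t-1$ steps, $S$ dies at step $t$ with probability at least $h_t(S)/2$. Hence
\[
Y_t=\mathbf 1[S\text{ is alive at time }t]\cdot\exp\Big(\tfrac12\sum_{a<u\le t}h_u(S)\Big)
\]
is a nonnegative supermartingale with $Y_a\le1$. Suppose $Z_a(S)>z\ge0$, and let $\tau\ge a$ be the last time at which $S$ is alive. Since $h_u(S)=0$ for $u>\tau+1$, we have $Y_\tau>e^{(z-1)/2}$. The maximal inequality gives $\Pr[Z_a(S)>z]\le e^{-(z-1)/2}$. Integrating this tail yields $\E\,e^{Z_a(S)/4}\le1+\sqrt e<3$.
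\end{proof}

The tuples we need will be chosen after seeing the whole chain, so Lemma~\ref{lem:danger} does not apply to them directly. If they are drawn from $B(J_0)$ for an early interval $J_0$, however, the choice costs only about $\log|J_0|$.

\begin{lemma}\label{lem:blocks}
Under the assumptions of Lemma~\ref{lem:rank}, let $V$ be $M$-large. Then there is a sequence $A=(A_1,\dots,A_M)$ with $\|A\|\ge M/4$ that has the following property. Let $p\ge1$ and $J_0<\dots<J_{d+1}$. Let $Q$ be the set of points of $A(J_0)$ that, for each $i\ge1$, lie in $A_t$ for at least $p$ times $t\in J_i$. Then
\[
\lambda(Q)\le C_d\,\frac{\log(2p|J_0|)}{p}.
\]
\end{lemma}
\begin{proof}
\emph{Choosing the sequence.} For an interval $J$ with right endpoint $a$, let
\[
W(J)=\sum_{k=1}^d\int_{B(J)^k}e^{Z_a(S)/4}\,d\lambda^k(S).
\]
The set $B(J)$ is determined by the first $a$ steps and has measure at most $|J|$. Lemma~\ref{lem:danger} thus gives $\E W(J)\le3d|J|^d$. Call $J$ \emph{exceptional} if $W(J)>12d|J|^{d+3}$. This has probability at most $|J|^{-3}/4$. A given time lies in at most $\ell$ intervals of length $\ell$, so it lies in an exceptional interval with probability at most $\sum_\ell\ell^{-2}/4<1/2$.

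Fix an outcome in which at least $M/2$ times lie in no exceptional interval, and fix $f\in V_M$. For these times put $A_t=B_t$ in case (i), and $A_t=B_t\cap\{f=g\}$ in case (ii). In both cases $\lambda(A_t)\ge1/2$. For all other times put $A_t=\emptyset$. Then $\|A\|\ge M/4$.

\emph{Avoiding danger.} Let $q=\lambda(Q)$. We may assume $q\ge1/p$, since otherwise the bound is trivial. As $Q\ne\emptyset$, the interval $J_0$ is not exceptional. Let $a$ be its right endpoint. Draw $z_1,\dots,z_{d+1}$ independently from $\lambda$ conditioned on $Q$, and write $z_I=(z_j)_{j\in I}$. For $1\le|I|\le d$, Jensen's inequality gives
\[
\E Z_a(z_I)\le4\ln\frac{W(J_0)}{q^{|I|}}\le4\ln\big(12d|J_0|^{d+3}p^d\big)=O_d(\log(2p|J_0|)).
\]
No point is dangerous for the empty tuple, because children are nonempty.

For $i,j\in[d+1]$, choose $t_{ij}$ uniformly among the times $t\in J_i$ with $z_j\in A_t$. There are at least $p$ such times. So for $j\notin I$,
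\[
\Pr\big[z_j\text{ is dangerous for }z_I\text{ at time }t_{ij}\ \big|\ z_I\big]\le\sum_{t\in J_i}\frac{h_t(z_I)}{pq}\le\frac{Z_a(z_I)}{pq}.
\]
There are $(d+1)^22^d$ triples $(i,j,I)$. Suppose that $pq>C_d\log(2p|J_0|)$ for a large enough $C_d$. Then some choice of the $z_j$ and $t_{ij}$ avoids all these events. Fix such a choice.

\emph{Shattering.} Let $a_i=\min J_i-1$ for $i\le d+1$, and let $a_{d+2}=M$. We show by induction on $k$ that every $z_I$ with $|I|=k$ is alive at time $a_{d+2-k}$. For $k=0$ this says that $V_M\neq\emptyset$.

Let $k\ge1$ and $i=d+2-k$. Take $j\in I$ and put $t=t_{ij}$. The tuple $z_{I\setminus\{j\}}$ is alive at time $a_{i+1}\ge t$, and hence at time $t-1$. Since $z_j$ is not dangerous for it at time $t$, both children of $V_{t-1}$ at $z_j$ shatter it. In particular, the first coordinate of $z_j$ differs from those of its entries. As $V_{t-1}\subseteq V_{a_i}$, two restrictions of $V_{a_i}$ at $z_j$ also shatter it. This holds for every $j\in I$. In case (ii), moreover, $f\in V_{a_i}$ agrees with $g$ on $z_I$. So $V_{a_i}$ shatters $z_I$.

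At $k=d+1$ we find that $V$ shatters $d+1$ points, which is a contradiction.
\end{proof}

\subsection{Sparse sequences}

\begin{definition}
A sequence $A$ is \emph{$(s,r)$-sparse} if, for all $J_0<\dots<J_s$,
\[
\lambda\big(A(J_0)\cap\dots\cap A(J_s)\big)\le r\log(2|J_0|).
\]
It is \emph{uniformly $(s,r)$-sparse} if this holds with $r$ in place of the right-hand side.
\end{definition}

\begin{lemma}\label{lem:sparse}
Let $A$ have length $m$, a power of two.
\begin{enumerate}
\item[(a)] If $A$ is uniformly $(s,r)$-sparse, then $\|A\|\le rm\log^s(2m)+2^s\sigma(A)$.
\item[(b)] If $A$ is $(s,r)$-sparse, then $\|A\|\le C_s(\log^*m)^s\,(rm+\sigma(A))$.
\end{enumerate}
\end{lemma}
\begin{proof}
If $s=0$, then $\lambda(A_t)\le r$ for every $t$, and both parts follow. Let $s\ge1$.

(a) The case $m=1$ is trivial. Otherwise split $[m]$ into halves, and call a point \emph{shared} if it occurs in both. In each half the unshared points form a uniformly $(s,r)$-sparse sequence. The shared points form a uniformly $(s-1,r)$-sparse sequence, since the other half supplies one more interval. Apply the induction hypothesis to these four sequences. The terms containing $r$ add up to $rm(\log^sm+\log^{s-1}m)\le rm\log^s(2m)$. In the other terms, an unshared point has coefficient $2^s$ and a shared point has coefficient $2\cdot2^{s-1}$.

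(b) Let $c_s(m)$ be the least constant such that $\|A\|\le c_s(m)(rm+\sigma(A))$ for all $r$ and all $(s,r)$-sparse sequences of length $m$. Trivially $c_s(m)\le m$. Let $\ell$ be the least power of two with $\ell\ge\log^{s+1}(2m)$. Suppose $m$ is large enough that $\ell<m$, and cut $[m]$ into windows of length $\ell$.

The sequence of unions $A(I)$, taken over the windows $I$, is uniformly $(s,r\log(2m))$-sparse. Part (a) gives
\begin{equation}\label{eq:windows}
\sum_I\lambda(A(I))\le rm+2^s\sigma(A).
\end{equation}
Within each window, split the points according to whether they occur again after the window. Those that do not form an $(s,r)$-sparse sequence, and these sequences have disjoint supports for different windows. Those that do form an $(s-1,r)$-sparse sequence, since we can append the interval of all later times without changing $J_0$. The total measure of their supports is bounded by \eqref{eq:windows}. Therefore
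\[
\|A\|\le c_s(\ell)\big(rm+\sigma(A)\big)+c_{s-1}(\ell)\big(2rm+2^s\sigma(A)\big),
\]
and so $c_s(m)\le c_s(\ell)+2^sc_{s-1}(\ell)$. For large $m$, two applications of $m\mapsto\ell$ give a value below $\log m$. Thus $O(\log^*m)$ applications reach a constant depending only on $s$. Induction on $s$ finishes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:rank}]
Let $V$ be $M$-large, and take $A$ from Lemma~\ref{lem:blocks}. Let $p\le M$ be a positive integer, to be chosen below. For each point $x$, list the times $t$ with $x\in A_t$ and keep every $p$th one. Let $m\le2M/p$ be the least power of two that is at least $M/p$. For $u\in[m]$, let $A'_u$ be the set of points with a kept time in $((u-1)p,up]$. The kept times of a point are at least $p$ apart, and $\lambda(\Omega)=1/\eps$. Hence
\[
M/4\le\|A\|\le p\|A'\|+p/\eps.
\]

Consider intervals $J'_0<\dots<J'_{2d+2}$ of $[m]$. Let $J_0$ consist of the original times that correspond to $J'_0$, so that $|J_0|\le p|J'_0|$. For $i\ge1$, let $J_i$ consist of the original times from the start of $J'_{2i-1}$ to the end of $J'_{2i}$. A point of $\bigcap_iA'(J'_i)$ lies in $A(J_0)$. It also has two kept times in each later $J_i$, so it occurs there at least $p$ times. By Lemma~\ref{lem:blocks}, $A'$ is $(2d+2,r)$-sparse with $r=O_d(\log(2p)/p)$. Lemma~\ref{lem:sparse}(b) now gives
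\[
M\le C'_d\,(\log^*M)^{2d+2}\Big(\frac{M\log(2p)}{p}+\frac p\eps\Big).
\]
Take $p=C''_d(\log^*M)^{2d+3}$, where the integer $C''_d$ is so large that the first term contributes at most $M/2$. We obtain $M=O_d(\eps^{-1}(\log^*M)^{4d+5})$. This bound also holds trivially if that value of $p$ exceeds $M$. It implies $M=O_d(\eps^{-2})$, so $\log^*M=O_d(\log^*(1/\eps))$, and the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
The class $V$ never becomes empty, so there are at most $\rk_\eps(\cF)$ mistakes. The adversary chooses $c_t$ before the clean point is drawn, so the expected number of clean abstentions is at most $\eps T$. For large $T$, take $\eps=(\log^*T)^{2d+2}/\sqrt T$ and apply Lemma~\ref{lem:rank}(i).
\end{proof}

\section{A Hypergraph-based Lower Bound}

We now show that the iterated logarithm in Theorem~\ref{thm:upper} is necessary, and that its power must grow linearly with $d$.

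\begin{theorem}\label{thm:lower}
For every $s\ge0$ there is a transcript class $\cF_s$ with $\OD(\cF_s)\le4s+1$ and
\[
R_T(\cF_s)=\Omega_s\big(\sqrt T\,(\log^*T)^{s/2}\big).
\]
The bound holds for all large $T$ against an oblivious adversary.
\end{theorem}

The program in Proposition~\ref{prop:examples}(a) sweeps through its items once. If it could sweep $w$ times, Lemma~\ref{lem:adversary} would give error $\Omega(\sqrt{wT})$, but any $w$ items would be servable. Our program will sweep a group of items again only if \emph{none of them has been marked}. The groups are chosen so that two items determine a group. Answering one request inside a group then prevents the other items of that group from being swept again together.

A hypergraph is \emph{linear} if any two of its edges share at most one vertex. We need linear hypergraphs without large independent sets. These go back to Erd\H{o}s and Hajnal \cite{EH}, and we include the usual deletion argument to fix the parameters.

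\begin{lemma}\label{lem:hypergraph}
For $q\ge2$ and $n=q^{10q}$, there is a linear $q$-uniform hypergraph on $[n]$ in which every set of $n/q$ vertices contains an edge.
\end{lemma}
\begin{proof}
Draw $m=8n(2q)^q$ independent uniform $q$-sets. A fixed set of $n/q$ vertices contains each of them with probability at least $(2q)^{-q}$. By the Chernoff bound, it contains more than $4n$ of them except with probability $e^{-n}$. This holds for all such sets simultaneously except with probability $(2/e)^n<1/2$. The expected number of pairs of draws sharing two vertices is at most $m^2q^4/(4n^2)=16q^4(2q)^{2q}\le n/2$. So with probability at least $1/2$ there are at most $n$ such pairs. Take an outcome with both properties, and delete one draw from each such pair.
\end{proof}

Let $n_0=2$ and $n_{j+1}=n_j^{10n_j}$. These are powers of two, and $\log^*n_j=O(j+1)$. The items are the natural numbers. A set $Q$ of $n_j$ items, $j\ge1$, is identified with $[n_j]$ by its order. It thereby carries the hypergraph of Lemma~\ref{lem:hypergraph}, whose edges have $n_{j-1}$ items. We call these the \emph{edges of $Q$}.

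\begin{algorithm}[H]
\DontPrintSemicolon
\caption{The nondeterministic procedure $\Visit(s,j,Q)$, where $|Q|=n_j$}
\eIf{$s=0$ or $j=0$}{
\emph{Sweep:} mark any increasing sequence of unmarked items of $Q$\;
}{
(1) Call $\Visit(s-1,j,Q)$\;
(2) Announce a list, possibly empty, of disjoint edges of $Q$ that contain no marked item\;
(3) Call $\Visit(s,j-1,Q')$ for each listed edge $Q'$, in the listed order\;
}
\end{algorithm}

Partition the items into a sequence of \emph{top-level sets} whose sizes are among the $n_j$, with each size occurring infinitely often. The program goes through these sets in order and calls $\Visit(s,j,Q)$ on each set $Q$, where $|Q|=n_j$. Let $\cF_s$ be its transcript class.

\begin{lemma}[Dimension]\label{lem:dimension}
$\OD(\cF_s)\le4s+1$.
\end{lemma}
\begin{proof}
Two items from different top-level sets are not servable, since the later one can be requested first. By Lemma~\ref{lem:transcript}, it therefore suffices to prove the following claim.

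\emph{Let $|S|=4s+2$. From any moment in a call $\Visit(s,j,Q)$, the requester can force the responder to fail or to leave that call.}

We use induction on $s$. We may start at the beginning of the call, since from there the responder can move to any later moment. We may also assume $S\subseteq Q$. In a sweep, the requester names a larger item and then a smaller one. So let $s,j\ge1$, and suppose that the responder stays within the call.

\emph{A reserve of three items.} Let $Q=Q_j\supset Q_{j-1}\supset\dots\supset Q_i\supseteq S$ be a maximal chain in which each set is an edge of the previous one. By linearity, for $k>i$ the only edge of $Q_k$ that contains two items of $S$ is $Q_{k-1}$. Choose a set $P\subseteq S$ of three items. If $i\ge1$, choose it so that no edge of $Q_i$ contains $P$. This is possible because two items lie in at most one edge, and no edge of $Q_i$ contains $S$.

Call the original call a \emph{spine call}. If a spine call lists an edge containing $P$, then its call on that edge in step (3) is also a spine call. Spine calls thus have the form $\Visit(s,k,Q_k)$. Listed edges are disjoint and $S\subseteq Q_k$. So once a spine call has been scheduled, items of $S$ can be marked only inside it.

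Say that $P$ is \emph{separated} once a spine call announces a list in which no edge contains $P$. The requester can then win using only items of $P$. If one of them is in no listed edge, it can no longer be marked. Otherwise two of them lie in different listed edges, and the requester names the one in the later edge first.

\emph{Forcing separation.} The requester begins with an item $e\in S\setminus P$. Suppose that $P$ is not separated after the answer. Then $e$ has just been marked in a spine call $\Visit(s,k,Q_k)$ that has announced no list. If $k=0$, this call is a sweep, and two more requests win.

If $k\ge1$, the responder is inside the call $\Visit(s-1,k,Q_k)$ of step (1). No edge containing $P$ can be listed in the coming step (2). For $k=i$ there is no such edge, and for $k>i$ the only one is $Q_{k-1}$, which contains the marked item $e$. The set $S\setminus(P\cup\{e\})$ has $4(s-1)+2$ items. By induction, the requester can use them to make the responder fail or leave the call of step (1). To mark an item after leaving it, the responder must pass through step (2), which separates $P$.
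\end{proof}

Although few items can be served on request, a suitable execution sweeps a typical item many times.

\begin{lemma}[Long executions]\label{lem:execution}
Let $h\ge1$ and $w=\binom{s+h}{s}$. Let $b$ be a power of two with $4hw\le b\le n_h$. If $Q$ has no marked item, then $\Visit(s,2h,Q)$ has a randomized execution that always makes at least $wn_{2h}/(2b)$ marks. Given the transcript up to the previous mark, each marked item is uniform on a set of $b$ items.
\end{lemma}
\begin{proof}
In a sweep, cut the set into consecutive blocks of $b$ items and mark a uniform item of each block. In step (2), announce the empty list if $j=h$. If $j>h$, announce a maximal list, chosen by a fixed rule. Only levels $h\le j\le2h$ occur, and every call starts on a set with no marked item. So the execution is valid.

Put $w_{a,j}=\binom{a+j-h}{a}$ and $\theta=1-\frac1{2h}$. We claim that for $a\le s$, the number of marks made by a call $\Visit(a,j,\cdot)$ lies between $\theta^{j-h}w_{a,j}n_j/b$ and $w_{a,j}n_j/b$. If $a=0$ or $j=h$, the call makes one sweep, with exactly $n_j/b$ marks.

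Otherwise, by induction, step (1) marks at most $wn_j/b\le n_j/(4h)$ items. By Lemma~\ref{lem:hypergraph}, a maximal list misses fewer than $n_j/n_{j-1}\le n_j/(4h)$ unmarked items. The listed edges therefore cover between $\theta n_j$ and $n_j$ items. The claim follows by applying the induction hypothesis to steps (1) and (3), since $w_{a,j}=w_{a-1,j}+w_{a,j-1}$. Finally, $w_{s,2h}=w$ and $\theta^h\ge1/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
The dimension bound is Lemma~\ref{lem:dimension}. Let $h$ be the largest integer with $n_{2h}\le\sqrt T$, so that $h=\Omega(\log^*T)$. Let $w=\binom{s+h}{s}$, and let $b$ be the power of two in $[4hw,8hw)$. For large $T$ we have $b\le n_h$, since $b$ is polynomial in $h$.

Put $n^*=2b\sqrt{T/w}\ge\sqrt T$. Let $E_0$ be a union of top-level sets of size $n_{2h}$, with total size $n\in[n^*,2n^*]$. Run the execution of Lemma~\ref{lem:execution} on these sets, and mark nothing elsewhere. With $\eps=b/n$ we have
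\[
\tfrac14\sqrt{w/T}\le\eps\le\tfrac12\sqrt{w/T}\le\tfrac12 .
\]
The number of marks is at least $wn/(2b)\ge\sqrt{wT}\ge2\eps T$. Lemma~\ref{lem:adversary} gives $R_T(\cF_s)\ge\sqrt{wT}/16-1$, and $w\ge h^s/s!$.
\end{proof}

Together, Theorems~\ref{thm:upper} and~\ref{thm:lower} place $R_T(\cF_s)/\sqrt T$ between $(\log^*T)^{s/2}$ and $(\log^*T)^{8s+5}$, up to constants. The classes $\cF_s$ therefore exhibit infinitely many different minimax rates.

\section{A Compression-based Learner for Fixed Targets}\label{sec:fixed}

A fixed target is independent of the clean points, so those points eventually reveal a good approximation to it. For this reason only shattering around a center matters.

\begin{theorem}\label{thm:fixed}
If $\COD(\cF)\le d$, where $d\ge1$, then $R_T(\cF)=O_d(\sqrt T\log^2T)$. If $\COD(\cF)=\infty$, then $R_T(\cF)\ge T/4$.
\end{theorem}

The second statement is part of Proposition~\ref{prop:linear}. For the first we use the following weak form of the compression theorem of Brukhim et al., which applies by Lemma~\ref{lem:chain}.

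\begin{theorem}[\cite{BCDMY}]\label{thm:compression}
Let $\DS(\cF)\le d$ and $m\ge2$. There are $\kappa_m=O_d(\log^2m)$ and a map $\rho_m:(\cX\times\cY)^{\kappa_m}\to\cY^{\cX}$ with the following property. Every $\cF$-realizable sample of size $m$ is labeled correctly by $\rho_m(S')$, for some $\kappa_m$-tuple $S'$ of its examples.
\end{theorem}

Let $K=\lceil\sqrt T\log T\rceil$ and $\kappa=\max_{m\le T}\kappa_m$. We assume that $T$ is large, so that $\kappa\le K\le T/4$. For each power of two $m\in[2K,T]$ we run a learner $L_m$ with parameter $\eps_m=K/m$. It alternates between sleeping for $m$ rounds and being awake for a \emph{phase}, and it starts asleep.

At the start of a phase, $L_m$ forms at most $T^\kappa$ \emph{centers} $g=\rho_m(S')$, one for each tuple $S'$ of labeled examples seen so far. For each center it starts a copy of Algorithm~\ref{alg:rank}, with parameter $\eps_m$, on the class
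\[
\{f\in\cF:\cD(f\ne g)\le\eps_m/2\}.
\]
The copies are combined by weighted majority \cite{LW}. A copy with current class $V$ has weight $2^{\rk_{\eps_m}(V)}$, and it is discarded when $V$ is empty. If more than half of the weight abstains, so does $L_m$. Otherwise $L_m$ outputs a label with the largest total weight. The phase ends when no copy is left.

The overall learner follows the awake $L_m$ with the largest $m$. It abstains if all of them are asleep.

\begin{lemma}[Misclassification error]\label{lem:mis}
The overall learner makes $O_d(\sqrt T\log^2T)$ wrong predictions.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:rank}(ii), each copy in $L_m$ starts with rank at most $\gamma m/K$, where $\gamma=O_d((\log^*T)^{4d+5})$. When $L_m$ errs, copies carrying at least a quarter of the weight err, and their ranks drop. The total weight thus falls to at most $7/8$ of its value. It never increases, and it is at least $1$ during a phase. So each phase has $O(\gamma m/K+\kappa\log T)$ mistakes. There are at most $T/m$ phases. Summing over $m$ gives $O\big((T/K)(\gamma+\kappa)\log T\big)$, as required.
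\end{proof}

\begin{lemma}[Abstention error]\label{lem:abs}
The expected number of clean abstentions is $O(K\log T)$.
\end{lemma}
\begin{proof}
Draw the clean points in advance, as an i.i.d.\ sequence independent of $f^\star$. For each $m$, Theorem~\ref{thm:compression} gives a center that is built from the first $m$ clean points and is correct on all of them. By a union bound over tuples of indices, this center has $\cD(f^\star\ne g)>\eps_m/2$ with probability at most
\[
m^\kappa(1-\eps_m/2)^{m-\kappa}\le T^\kappa e^{-K/4}.
\]
For large $T$, the event that this happens for some $m$ has probability at most $1/T$. It contributes at most $1$ to the expectation.

Outside this event, a phase of $L_m$ that starts after the $m$th clean round has a copy whose class contains $f^\star$. Such a phase never ends. Hence $L_m$ is asleep on at most $2m$ clean rounds. It follows that the overall learner follows $L_m$ on at most $4m$ clean rounds, because either $L_{2m}$ is asleep on those rounds or $T<2m$. Likewise, all the learners are asleep on at most $8K$ clean rounds.

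By Markov's inequality, the abstention region of an awake $L_m$ has mass at most $2\eps_m$. The expected number of clean abstentions equals the expected sum, over clean rounds, of the mass of the current abstention region. It is therefore at most $1+8K+\sum_m4m\cdot2\eps_m=O(K\log T)$.
\end{proof}

Lemmas~\ref{lem:mis} and~\ref{lem:abs} complete the proof of Theorem~\ref{thm:fixed}.

\section{Discussion and Future Directions}

With binary labels, a known marginal restores the stochastic dependence on $T$. With many labels, a class that costs $O(\log T)$ mistakes on clean data can cost slightly more than $\sqrt T$, or linearly many, under injections. No class has an intermediate polynomial rate such as $T^{2/3}$. Several questions remain.

\paragraph{The exact power.}
We have determined the power of $\log^*T$ only up to a constant factor, and we have not tracked how the leading constant depends on $d$. For $d\le4$ our lower bound is just $\Omega(\sqrt T)$. It would be interesting to know the least dimension at which the iterated logarithm appears.

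\paragraph{Finite centered dimension.}
For classes with $\COD<\infty$ and $\OD=\infty$, our fixed-target bound has a factor $\log^2T$. We do not know whether a power of $\log^*T$ suffices there as well.

\paragraph{Regression.}
Identify $*$ with $0$ and the transcripts with distinct numbers in $[1/2,1]$, and charge predictions by absolute loss. The proof of Lemma~\ref{lem:adversary} loses only a factor of two, and Theorem~\ref{thm:upper} still applies. So the rates above also occur in realizable regression. A characterization for regression would need a scale-sensitive version of Definition~\ref{def:od}.

\end{document}
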